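\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\rd}{rd}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal and Doubly Exponential Approximation Rates\\ for Poly-Sine-Gaussian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the approximation power of poly-sine-Gaussian networks, whose neurons use $x$, $x^2$, $\sin x$ and $e^{-x^2}$, when all parameters lie in $[-1,1]$. These networks reproduce classical expansions with exponentially fewer parameters than the expansions have terms. With $W$ parameters, their optimal error on analytic functions is doubly exponentially small, $\exp(-e^{\Theta(W)})$, and derivatives are approximated at the same rate. With width $N$ and depth $L$, their optimal error on $r$-smooth functions of $d$ variables is $(N^22^L)^{-r/d}$, up to logarithmic factors in this quantity. Generalized bandlimited functions are approximated uniformly to accuracy $\eps$ with depth about $2\log_2(1/\eps)$ and width polynomial in $d$ and $\log(1/\eps)$. No activation functions with polynomially bounded derivatives give better orders in $W$, and the gain disappears if either $x^2$ or $\sin x$ is removed.
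\end{abstract}

\section{Introduction}

When a neural network (NN) represents a signal or the solution of a partial differential equation (PDE), its accuracy depends strongly on the activation function. Liang, Lyu, Wang and Yang \cite{RAF} introduced reproducing activation functions (RAFs), in which each neuron combines functions from a small dictionary. Their main example is the poly-sine-Gaussian dictionary $\{x,x^2,\sin x,e^{-x^2}\}$. They aimed to reproduce the traditional approximation tools with few parameters, and they left the optimal choice of dictionary open.

Their constructions give each term of an expansion its own neurons, so the network is at least as large as the expansion. An analytic function of one variable receives width $O(\log\frac1\eps)$ and depth $O(\log\frac1\eps\log\log\frac1\eps)$. A generalized bandlimited function receives width $O(\eps^{-2}\log\frac1\eps)$.

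We show that the same dictionary is exponentially more efficient than this. Sines round the input to an integer, squares write all basis functions side by side in the digits of one long number, and one more sine reads off the whole expansion. Each additional layer doubles the number of terms that can be handled, and we prove that this is the exact limit.

\textbf{Contribution.} All upper bounds below are uniform and use parameters in $[-1,1]$.

1. We prove that $\Theta(\log\log\frac1\eps)$ parameters are necessary and sufficient for analytic functions in any fixed dimension. The upper bound extends to derivatives and, in the uniform norm, to continuous piecewise analytic functions on an interval.

2. We find the optimal rates in width and depth simultaneously for H\"older and analytic classes. For networks of moderate width, the least depth is asymptotically the binary logarithm of the metric entropy of the class.

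3. We obtain an exponential rate in depth, with a sharp dimension-independent exponent, for generalized bandlimited functions.

4. We answer the question of the optimal dictionary in the sense of approximation orders, among activations with polynomially bounded derivatives. We also identify which members of the dictionary are responsible.

These are results about expressive power in exact arithmetic. The hidden signals are very large and some weights carry many digits. We make no claim about training or the neural tangent kernel.

\section{Related Works}

\textbf{Analytic functions.} The standard bounds on network size are powers of $\log\frac1\eps$ \cite{EW,OSZ}. In particular, \cite{OSZ} gives the errors $\exp(-cW^{1/(d+1)})$ for ReLU and $\exp(-cW^{1/d})$ for powers of ReLU. Width--depth estimates appear in \cite{LSW}. Doubly exponential convergence is known for particular functions, such as ReLU approximated by rational networks \cite{BNT}. Huang and Zhang \cite{HZ} use doubly exponentially convergent compositions as building blocks, but their size bound for analytic classes is still a power of $\log\frac1\eps$. We know of no earlier doubly exponential rate for a whole analytic class with bounded parameters.

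\textbf{Super approximation.} For $r$-smooth functions, the optimal ReLU rate is $(N^2L^2)^{-r/d}$ up to logarithms \cite{LSYZ}. Sine-ReLU networks reach $\exp(-c\sqrt W)$ \cite{YZ}, and further exponential rates use $2^x$ together with the floor or sine function \cite{SYZ,Jiao}. Superexpressive activations give any accuracy at a fixed size, provided the weights are unrestricted \cite{Yar,ZSY}. The required magnitudes are studied in \cite{Fan,Li}. The closest result to our H\"older rate is that of Li, Shen, Yang and Zhang \cite{Li}. For a specially designed Lipschitz activation, fixed depth and weights at most $R$, they obtain the sharp $L^p$ rate $(N^2\log(eNR))^{-r/d}$ for $r\le1$ and $p<\infty$. These constructions look up values in a table over a grid. For analytic functions such a table is exponentially longer than the list of Chebyshev coefficients, so we evaluate the expansion itself.

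\textbf{Arithmetic with long integers.} With integer division, a fixed integer polynomial can be evaluated on a finite set in a constant number of operations. This is due to Mansour, Schieber and Tiwari and to Bshouty; see \cite[Sec.~2]{LZ}, which also treats several variables. Lemma~\ref{lem:pack} adapts that idea. Iterated sines serve as error correctors in \cite{GCB}, shifted grids remove exceptional regions in \cite{LSYZ}, and the Chinese remainder theorem stores function values in \cite{Fan}. Our constructions must work at every real input, without floor or division, and with essentially no wasted digits or layers.

\section{Approximation with Reproducing Activation Functions}

\subsection{Abstract Framework}

Let $\mathcal A$ be a finite dictionary. As in \cite{RAF}, each neuron has its own activation $t\mapsto\sum_{\gamma\in\mathcal A}\alpha_\gamma\gamma(\beta_\gamma t)$. Let $\NN_{\mathcal A}(N,L,R)$ be the set of fully connected networks with at most $L$ hidden layers, width at most $N$, an affine output, and all weights, biases, $\alpha_\gamma$ and $\beta_\gamma$ in $[-R,R]$, where $R\ge1$. For the poly-sine-Gaussian dictionary and $R=1$ we write $\NN(N,L)$. Throughout,
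\[
\lambda=L+\log_2N.
\]
A dictionary has \emph{order} $\kappa\ge1$ if $|\gamma(s)-\gamma(t)|\le C(1+|s|+|t|)^{\kappa-1}|s-t|$ for all its members. The poly-sine-Gaussian dictionary has order $2$.

Errors are measured in $L^\infty([0,1]^d)$ unless stated otherwise. For a class $\F$, put
\[
\E(\F;N,L)=\sup_{f\in\F}\ \inf_{\phi\in\NN(N,L)}\|f-\phi\|_\infty .
\]
Define $\E_W(\F)$ in the same way over all architectures with at most $W$ parameters. The metric entropy $H(\F,\eps)$ is the binary logarithm of the least number of $\eps$-balls covering $\F$.

For $r=k+a$ with $k\ge0$ an integer and $0<a\le1$, let $\F_r$ be the unit ball of $C^{k,a}([0,1]^d)$. For $\rho>0$, let $\G_\rho$ consist of the real functions on $[0,1]^d$ that extend holomorphically, with modulus at most $1$, to $\{z:\operatorname{dist}(z_i,[0,1])<\rho\text{ for all }i\}$. It is classical \cite{KT} that, as $\eps\to0$,
\begin{equation}\label{eq:KT}
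H(\F_r,\eps)\asymp\eps^{-d/r},\qquad H(\G_\rho,\eps)\asymp\log^{d+1}(1/\eps).
\end{equation}
The letters $c,C$ denote positive constants that may change from line to line. All proofs are in the Appendix.

\subsection{Reproducing Properties and Optimal Rates}

\subsubsection{Cosine Expansions}

The first theorem says how many coefficients, of how many digits each, a network can reproduce.

\begin{theorem}[Reproducing Cosine Expansions]\label{thm:cos}
There is an absolute constant $C_0$ with the following property. Let $N\ge C_0\lambda^2$ and $L\ge C_0\log_2\lambda$. Let $n\ge2$ be a power of two, $J=n^d$ and $1\le b\le J$. If
\begin{equation}\label{eq:cap}
Jb\le\lambda^{-C_0}N^2(2^L+b),
\end{equation}
then every function
\begin{equation}\label{eq:T}
T(x)=\sum_{k\in\{0,\dots,n-1\}^d}c_k\prod_{i=1}^d\cos(\pi k_ix_i),\qquad|c_k|\le1,
\end{equation}
is within $2^{-b}$ of a network in $\NN(N,L)$. Conversely, if this conclusion holds and $b\ge2d+4$, then $Jb\le C_d\lambda^2N^2(2^L+b)$.
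\end{theorem}

\begin{theorem}[Optimal Rates in Width and Depth]\label{thm:NL}
There is $C=C(d,r,\rho)$ such that, whenever $N\ge C\lambda^2$ and $L\ge C\log_2\lambda$,
\begin{align*}
\lambda^{-C}(N^22^L)^{-r/d}&\le\E(\F_r;N,L)\le\lambda^{C}(N^22^L)^{-r/d},\\
2^{-\lambda^{C}\Psi}&\le\E(\G_\rho;N,L)\le2^{1-\lambda^{-C}\Psi},\qquad\text{where }\Psi=(N^22^L)^{1/(d+1)}+N^{2/d}.
\end{align*}
\end{theorem}

Suppose that the width lies between a large multiple of $L^2$ and a fixed power of $L$. By \eqref{eq:KT}, the least depth giving accuracy $\eps$ is then, for both classes,
\[
L=\log_2H+O(\log\log H),
\]
where $H$ is the metric entropy of the class at scale $\eps$. The leading term is $\frac dr\log_2\frac1\eps$ for $\F_r$ and $(d+1)\log_2\log_2\frac1\eps$ for $\G_\rho$.

\subsubsection{Polynomials and Rational Functions}

If a constant factor in the depth is acceptable, the width can be constant.

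\begin{theorem}[Reproducing Polynomials and Rational Functions]\label{thm:poly}
Fix integers $d\ge1$ and $k\ge0$. There is $C=C(d,k)$ such that the following holds for $n\ge2$ and all polynomials $g,h$ of degree less than $n$ in each variable, with coefficients in $[-2^n,2^n]$.

(i) Some $\phi\in\NN(C,C\log n)$ without Gaussian neurons satisfies $\|\phi-g\|_{C^k([-1,1]^d)}\le2^{-n}$.

(ii) Some $\phi\in\NN(C,C\log n)$ satisfies $|\phi-g/h|\le2^{-n}$ on $\{x\in[-1,1]^d:|h(x)|\ge2^{-n}\}$.
\end{theorem}

Thus $O(\log n)$ parameters do the work of $n^d$ arbitrary coefficients.

\begin{theorem}[Doubly Exponential Approximation Rate]\label{thm:W}
There are $c,C>0$, depending on $d,r,\rho$, such that for $W\ge C$,
\[
\exp(-e^{CW})\le\E_W(\G_\rho)\le\exp(-e^{cW}),\qquad e^{-CW}\le\E_W(\F_r)\le e^{-cW}.
\]
The upper bounds are attained at constant width. The upper bound for $\G_\rho$ also holds in every $C^k$ norm, with constants depending on $k$.
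\end{theorem}

In particular, suppose that a PDE has a solution in $\G_\rho$ and that its operators are locally Lipschitz in the unknown and its derivatives, uniformly in $x$. Then the least-squares loss of an NN solver with $W$ parameters can be made as small as $\exp(-e^{cW})$.

The Gaussian enters in Theorem~\ref{thm:poly}(ii), where it divides by a number whose order of magnitude is unknown. This is what resolves singularities.

\begin{corollary}[Reproducing ReLU Networks and Singular Functions]\label{cor:relu}
Let $0<\eps\le1/4$. A ReLU network of width $N\ge d$, depth $\ell$ and parameters in $[-R,R]$ is within $\eps$ of a network in
\[
\NN\big(C_d,\ C_d\,\ell\log(2N\ell\log_2(R/\eps))\big).
\]
Also, $O(\log\log\frac1\eps)$ parameters suffice for the Euclidean norm $|x|$, and for any continuous function on $[0,1]$ with finitely many pieces, each analytic in a neighborhood of its closed interval.
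\end{corollary}

This covers the low-regularity test solution $\sin(2\pi(1-|x|))$ of \cite{RAF}.

\subsubsection{Generalized Bandlimited Functions}

Following \cite{MYD,RAF}, consider real-valued functions
\begin{equation}\label{eq:band}
f(x)=\int_{[-M,M]^d}F(w)\,\mathcal K(w\cdot x)\,dw,\qquad\|F\|_{L^1}\le1,\qquad|\mathcal K|\le1\text{ on }[-dM,dM].
\end{equation}

\begin{theorem}[Dimension-Independent Exponential Rate]\label{thm:band}
Let $0<\eps\le1/4$ and $n\ge2$. Suppose that $\mathcal K$ is within $\eps$ of a polynomial of degree at most $n$ on $[-dM,dM]$. Then every $f$ in \eqref{eq:band} is within $8\eps$ of a network in
\[
\NN\Big(Cd(d+n),\ 2\log_2\tfrac1\eps+C\log\big(dn\log\tfrac1\eps\big)\Big),
\]
where $C$ is absolute. The factor $2$ is sharp. For $\mathcal K(t)=e^{it}$, $M=4$ and $\eps=2^{-d/2}/32$, networks of width polynomial in $d$ need depth $2\log_2\frac1\eps-O(\log\log\frac1\eps)$.
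\end{theorem}

If $\mathcal K$ is analytic and bounded by $C_{\mathcal K}$ in a Bernstein ellipse of $[-dM,dM]$ with fixed parameter, then $n=O(\log(C_{\mathcal K}/\eps))$. For $e^{it}$ one can take $n=O(dM+\log\frac1\eps)$. Compared with \cite[Thm.~5]{RAF}, the dependence of the width on $\eps$ drops from $\eps^{-2}\log\frac1\eps$ to $\log\frac1\eps$, and $L^2$ is replaced by $L^\infty$.

\subsection{The Optimal Choice of Basic Activation Functions}

\begin{theorem}[Optimality of the Dictionary]\label{thm:opt}
In this theorem, constants may depend on the dictionary and on $R$ when it is fixed.

(i) The lower bounds in Theorems~\ref{thm:cos}, \ref{thm:NL} and \ref{thm:band} hold for every dictionary of order $2$ and every fixed $R$. Those in Theorem~\ref{thm:W} hold for every dictionary of finite order, even with $R=\exp(e^W)$.

(ii) Suppose either that the dictionary has order $1$ and $R$ is fixed, or that it is contained in $\{x,x^2,e^{-x^2}\}$ and the parameters are unrestricted. Then the worst-case errors with $W\ge2$ parameters are at least $W^{-C}$ on $\F_r$ and $\exp(-W^C)$ on $\G_\rho$.

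Consequently, a subset of $\{x,x^2,\sin x,e^{-x^2}\}$ attains the rates of Theorem~\ref{thm:W} if and only if it contains both $x^2$ and $\sin x$.
\end{theorem}

Order $1$ includes ReLU, tanh, sine and the Lipschitz superexpressive activations of \cite{ZSY,Li}.

\section{Conclusion}

Poly-sine-Gaussian networks with bounded parameters compress classical expansions exponentially, and their rates on H\"older and analytic classes meet the limits set by metric entropy. The square and the sine are both necessary for this. We used the Gaussian only for division, and we do not know whether the doubly exponential rate for $|x|$ can be reached without it. Our lower bounds do not cover discontinuous activations or sine networks with unrestricted weights.

\appendix
\section{Preliminaries}

\subsection{Network Operations}\label{sec:ops}

In our constructions each neuron uses a single basic function. It suffices to keep weights and biases bounded by a fixed integer $C$. Indeed, we can add a layer that copies the input, add a constant neuron to each layer, and then repeat every neuron $C$ times. This brings all parameters into $[-1,1]$, with width $C(\max\{N,d\}+1)$ and depth $L+1$.

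A \emph{signal} is an affine function, with bounded coefficients, of the neurons of one layer. We use the following operations without further comment.
\begin{itemize}
\item One layer can copy a signal, take its sine or Gaussian, or multiply two signals by $st=((s+t)^2-(s-t)^2)/4$. Any sum of such results with bounded coefficients is a signal.
\item A product of $m$ signals, or the first $m$ powers of a signal, takes width $O(m)$ and depth $O(\log2m)$.
\item We reserve one neuron in each layer to square its predecessor, starting from $2$. In layer $\ell$ it holds $2^{2^\ell}$. Hence \emph{every constant of modulus at most $2^B$ is a signal in every layer $\ell\ge\log_2B$.}
\end{itemize}

\subsection{Rounding with Sines}

Write $\Delta(t)=\operatorname{dist}(t,\Z+\frac12)$. For an integer $q\ge1$, let
\[
\psi_q(t)=\frac{4^q}{\binom{2q}q}\int_0^t\sin^{2q}(\pi s)\,ds
=t+\sum_{k=1}^q\frac{(-1)^k\binom{2q}{q-k}}{\pi k\binom{2q}q}\sin(2\pi kt).
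\]

\begin{lemma}\label{lem:round}
Let $0<\eta\le1/4$, $B\ge2$ and $\delta=2^{-B}$. Let $\rd$ consist of $\lceil\log_{1.6}(1/\eta)\rceil$ iterations of $\psi_1$ followed by $\lceil\log_{2q+1}(3B)\rceil$ iterations of $\psi_q$. Then $\rd$ is increasing, $\rd(t+1)=\rd(t)+1$ and $|\rd(t)-t|\le1$. If $\Delta(t)\ge\eta$, then $\rd(t)$ is within $\delta$ of the integer nearest to $t$. Once the constant $q$ is available, $\rd$ takes width $O(q)$ and depth $2\log_{2q+1}(3B)+O(\log\frac1\eta)$.
\end{lemma}

\begin{proof}
Each $\psi_q$ is odd, increasing and commutes with integer shifts. This gives the first three claims and reduces the fourth to $0\le t\le\frac12-\eta$. On $[0,\frac12]$ we have $0\le\psi_1(t)\le t$. For $0\le s\le\frac14$,
\[
\tfrac12-\psi_1(\tfrac12-s)=s+\frac{\sin2\pi s}{2\pi}\ge1.6s.
\]
So the first group of iterations ends in $[0,\frac14]$. Since $4^q\le(2q+1)\binom{2q}q$, we have $\pi|\psi_q(t)|\le(\pi|t|)^{2q+1}$. The second group therefore ends below $(\pi/4)^{3B}\le\delta$. One iteration of $\psi_q$ takes two layers: one forms $qt$, and the next takes the sines of $2\pi(k/q)\,qt$.
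\end{proof}

Rounding fails near half-integers. We avoid these points by using $m+1$ shifted grids in dimension $m$. For $K\ge2$ and $u\in[-1,1]^m$, take $\eta=1/(6m+6)$ and define, for $0\le j\le m$,
\begin{gather*}
t_{ij}=Ku_i+\frac j{m+1},\qquad \widetilde X_j=(\rd(t_{ij}))_{i=1}^m,\qquad
\omega(t)=1-\rd(t+2\eta)+\rd(t-2\eta),\\
\chi_j=\prod_{i=1}^m\omega(t_{ij}),\qquad w_j=\chi_j\prod_{l<j}(1-\chi_l).
\end{gather*}
This uses $3m(m+1)$ parallel copies of $\rd$, followed by width $O(m^2)$ and depth $O(\log2m)$. Note that $\widetilde X_j\in[-2K,2K]^m$.

\begin{lemma}\label{lem:glue}
Let $f$ on $[-1,1]^m$ and $G$ on $[-2K,2K]^m$ be bounded by $\Lambda$, and let $G$ be $\Lambda$-Lipschitz for the maximum norm. Suppose that $|G(X)-f(u)|\le\eps$ whenever $X\in\Z^m$ and $|X-Ku|_\infty\le2$. Then, for all $u\in[-1,1]^m$,
\[
\Big|\sum_{j=0}^mw_jG(\widetilde X_j)-f(u)\Big|\le\eps+11m\Lambda\delta.
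\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:round}, $0\le\omega\le1$, so $w_j\ge0$. If $\Delta(t)\ge3\eta$, then the points $t\pm2\eta$ have $\Delta\ge\eta$ and the same nearest integer, so $\omega(t)\ge1-2\delta$. If $\Delta(t)<\eta$, then they have $\Delta\ge\eta$ and consecutive nearest integers, so $\omega(t)\le2\delta$.

For each $i$, the points $t_{ij}$ are $6\eta$ apart modulo $1$, so at most one has $\Delta<3\eta$. Some $j$ therefore has $\Delta(t_{ij})\ge3\eta$ for all $i$. Hence
\[
0\le1-\sum_jw_j=\prod_j(1-\chi_j)\le2m\delta .
\]
Now take any $j$. If $\Delta(t_{ij})\ge\eta$ for all $i$, then $\widetilde X_j$ is within $\delta$ of an integer vector $X$ with $|X-Ku|_\infty\le2$, and $|G(\widetilde X_j)-f(u)|\le\eps+\Lambda\delta$. Otherwise $w_j\le2\delta$. The total error is at most $\eps+\Lambda\delta+4(m+1)\Lambda\delta+2m\Lambda\delta$.
\end{proof}

\subsection{Reading an Inner Product with One Sine}

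\begin{lemma}\label{lem:pack}
Let $a_s,y_s\in\Z^D$ be finitely many pairs of vectors, with entries indexed by $0\le k<D$. Let $A\ge\max\{1,\sum_s\|a_s\|_1\|y_s\|_1\}$, and let $Z\ge8A^2$ be an integer. Put $c_s=\sum_ka_{s,k}Z^{-k-1}$ and $V_s=\sum_ky_{s,k}Z^k$. Then
\[
\Big|\frac Z{2\pi}\sin\Big(2\pi\sum_sc_sV_s\Big)-\sum_sa_s\cdot y_s\Big|\le1.
\]
\end{lemma}

\begin{proof}
The terms $a_{s,j}y_{s,k}Z^{k-j-1}$ with $k>j$ are integers and do not affect the sine. The sum $t$ of the other terms satisfies $|t|\le A/Z$ and $|Zt-\sum_sa_s\cdot y_s|\le A/Z$. Since
\begin{equation}\label{eq:sin}
\Big|\frac{\sin2\pi t}{2\pi}-t\Big|\le7|t|^3,
\end{equation}
the error is at most $A/Z+7A^3/Z^2\le1$.
\end{proof}

\subsection{Metric Entropy of Networks}

\begin{lemma}\label{lem:ent}
For a dictionary of order $\kappa$ and $0<\eps\le1$, with $C=C(\mathcal A,d)$,
\[
H(\NN_{\mathcal A}(N,L,R),\eps)\le CN^2L\Big(\log(2NR)\sum_{\ell=0}^L\kappa^\ell+\log\frac2\eps\Big).
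\]
\end{lemma}

\begin{proof}
Fix the depth and pad all layers to width $N$. There are at most $CN^2L$ parameters. Let $U_\ell\ge1$ bound both the outputs of layer $\ell$ and their Lipschitz constants with respect to the parameter vector in the maximum norm. We can take $U_0=1$. The arguments of the basic functions in layer $\ell$, and their Lipschitz constants, are at most $CNR^2U_{\ell-1}$. So we can take $U_\ell=(2NR)^CU_{\ell-1}^\kappa$. The Lipschitz constant $U$ of the output then satisfies $\log U\le C\log(2NR)\sum_{\ell\le L}\kappa^\ell$. A parameter grid of mesh $\eps/U$ gives the cover. Taking the union over depths adds at most $\log_2(L+1)$.
\end{proof}

For $\kappa=2$ and fixed $R$, this gives
\begin{equation}\label{eq:ent}
H(\NN_{\mathcal A}(N,L,R),\eps)\le C\lambda^2N^2\big(2^L+\log(2/\eps)\big).
\end{equation}

\section{Proofs of the Theorems}

\subsection{Proof of Theorem~\ref{thm:cos}}

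In Steps 1--4 all implied constants are absolute. Put $m=\log_2J$.

\emph{Step 1: a multilinear form.} Let $u\in[-1,1]^m$ list the features $\cos(\pi2^sx_i)$ for $1\le i\le d$ and $0\le s<\log_2n$. They take width $O(m)$ and depth $O(\log2m)$. For $0<k<2^s$,
\[
\cos((2^s+k)\theta)=2\cos(2^s\theta)\cos(k\theta)-\cos((2^s-k)\theta).
\]
By induction, $\cos k\theta$ with $k<2^s$ is multilinear in $\cos\theta,\dots,\cos2^{s-1}\theta$, with coefficients of $\ell^1$ norm at most $3^s$. Writing $u^S=\prod_{i\in S}u_i$, we obtain
\[
T(x)=F(u)=\sum_{S\subset\{1,\dots,m\}}f_Su^S,\qquad\sum_S|f_S|\le6^m .
\]
Split the variables into two nearly equal halves. Then $F=6^m\sum_{S_2}u^{S_2}\sum_{S_1}6^{-m}f_{S_1\cup S_2}u^{S_1}$. This reproduces $T$ exactly with
\begin{equation}\label{eq:exact}
\text{width }O(m\sqrt J),\qquad\text{depth }O(\log2m).
\end{equation}

\emph{Step 2: packing.} Let $0\le p\le m/2$ be an integer. Put
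\[
P=2^p,\qquad D=J/P^2,\qquad K=2^{b+6m},\qquad Q=K^{m+1}.
\]
Let $a_S$ be an integer nearest to $Qf_SK^{-|S|}$. Set $A=(1+\sum_S|a_S|)(3K)^m$ and $Z=\lceil8A^2\rceil$. Then $\log Z=O(m(b+m))$.

Split the indices into $I_0=\{1,\dots,m-2p\}$ and two sets $I_1,I_2$ of size $p$. Below, $S_l$ ranges over subsets of $I_l$. The numbers $k(S_0)=\sum_{i\in S_0}2^{i-1}$ enumerate $0,\dots,D-1$. Define
\begin{gather*}
V(X)=\prod_{i\in I_0}\big(1+X_iZ^{2^{i-1}}\big)=\sum_{S_0}X^{S_0}Z^{k(S_0)},\qquad
c_{S_1,S_2}=\sum_{S_0}a_{S_0\cup S_1\cup S_2}Z^{-k(S_0)-1},\\
G(X)=\frac Z{2\pi Q}\sum_{S_2}X^{S_2}\sin\Big(2\pi\sum_{S_1}c_{S_1,S_2}X^{S_1}V(X)\Big).
\end{gather*}
Note that $|c_{S_1,S_2}|\le1$.

Let $X\in\Z^m$ with $|X-Ku|_\infty\le2$. Then $\sum_S|X^S|\le(3K)^m$. Apply Lemma~\ref{lem:pack} for each $S_2$, with $s=S_1$ and $y_{S_1,k(S_0)}=X^{S_0\cup S_1}$. It shows that $G(X)$ is within $3^m/K$ of $Q^{-1}\sum_Sa_SX^S$. This sum is within $3^m/K$ of $F(X/K)$. Finally, $F$ is $m12^m$-Lipschitz on $[-2,2]^m$. Hence
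\[
|G(X)-F(u)|\le\frac{2\cdot3^m+2m12^m}K\le2^{-b-1}.
\]
On $[-2K,2K]^m$, the polynomials in $G$ and their first derivatives are at most $Z^{O(D)}$. So Lemma~\ref{lem:glue} applies with $\Lambda=Z^{O(D)}$. It gives total error at most $2^{-b}$ if $B=CD\log Z$ with $C$ large. For this choice,
\[
\log_2B\le\log_2(Db)+O(\log2m),
\]
and all constants in $G$ are at most $2^B$.

\emph{Step 3: width and depth.} The constant $K$, and with it the signals $t_{ij}$, are ready after $\log_2b+O(\log2m)$ layers. Round them with $q=2^7P$, which is available after $O(\log2m)$ layers. Since $D,b\le2^m$, Lemma~\ref{lem:round} takes at most
\[
\frac{4m}{p+8}+O(\log2m)\le\log_2D+O(\log2m)
\]
further layers. Indeed, the fraction is at most $m/2\le m-2p$ if $p\le m/4$, and at most $16$ otherwise.

The large constants are produced in parallel with the rounding. So all inputs and constants of $G$ are ready after $\log_2(Db)+O(\log2m)$ layers. What remains is a bounded number of stages, each consisting of sines, sums, or products of $O(m)$ factors. This takes depth $O(\log2m)$.

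There are $O(m^2)$ rounding units of width $O(P)$. Each of the $m+1$ copies of $G$ has width $O(mP)$, because the $P^2$ numbers $c_{S_1,S_2}$ enter only as weights between two consecutive layers. Thus error $2^{-b}$ is achieved with
\begin{equation}\label{eq:packed}
\text{width }O(m^2P),\qquad\text{depth }\log_2(Jb/P^2)+O(\log2m).
\end{equation}

\emph{Step 4: the choice of $P$.} Condition \eqref{eq:cap} implies $m\le2\lambda$, and $\lambda\ge2$ if $C_0\ge2$. Choose $C_1$ so that the widths in \eqref{eq:exact} and \eqref{eq:packed} are at most $C_1\lambda^2\sqrt J$ and $C_1\lambda^2P$, and the terms $O(\log2m)$ are at most $C_1\log_2\lambda$. Take $C_0$ large in terms of $C_1$.

If $C_1\lambda^2\sqrt J\le N$, use \eqref{eq:exact}. Otherwise $J>2\lambda^{-C_0}N^2$, so \eqref{eq:cap} forces $b<2^L$. Let $P$ be the largest power of two with $C_1\lambda^2P\le N$. Then $1\le P<\sqrt J$ and
\[
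Jb/P^2\le8C_1^2\lambda^{4-C_0}2^L\le\lambda^{-C_1}2^L .
\]
So the network in \eqref{eq:packed} belongs to $\NN(N,L)$.

\emph{Step 5: the converse.} By orthogonality, each coefficient of a cosine expansion is at most $2^d$ times its supremum norm. Let the $c_k$ range over a grid of mesh $2^{d+2-b}$. This gives at least $2^{Jb/2}$ functions at mutual distance at least $2^{2-b}$. Their approximating networks are at mutual distance at least $2^{1-b}$. Now apply \eqref{eq:ent} with $\eps=2^{-b-1}$. \qed

\subsection{Proof of Theorem~\ref{thm:NL}}

\emph{Cosine approximations.} Put $g(y)=f(3y_1-1,\dots,3y_d-1)$ on $[\frac13,\frac23]^d$. We claim that on this cube $g$ is approximated by $CT$, with $T$ as in \eqref{eq:T}, with error $Cn^{-r}$ if $f\in\F_r$ and $C2^{-cn}$ if $f\in\G_\rho$.

For $f\in\F_r$, extend $g$ with bounded H\"older norm and compact support in $(0,1)^d$. Extend it further to be even and $2$-periodic in each variable. Jackson's theorem and averaging over sign changes give the claim.

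For $f\in\G_\rho$, fix a closed interval $I\subset(0,1)$ containing $[\frac13,\frac23]$ in its interior, such that $I^d$ lies in the domain of holomorphy of $g$. Let $\ell\ge d+1$. Convolving an indicator function with $\ell+1$ uniform densities of width $c/\ell$ gives a cutoff $0\le\zeta\le1$ supported in $I$ and equal to $1$ on $[\frac13,\frac23]$, with $|\zeta^{(j)}|\le(C\ell)^j$ for $j\le\ell$. By Cauchy's estimates and the Leibniz rule, $\tilde g(y)=g(y)\prod_i\zeta(y_i)$ satisfies $|\partial_i^\ell\tilde g|\le(C'\ell)^\ell$. Its cosine coefficients are therefore at most $2^d\min\{1,(C'\ell/|k|_\infty)^\ell\}$. For large $n$ take $\ell=\lfloor n/(2C')\rfloor$. The coefficients with $|k|_\infty\ge n$ then have absolute sum $O(n^d2^{-\ell})$, which proves the claim.

\emph{Upper bounds.} The change of variables and the factor $C$ cost $O(1)$ layers. So Theorem~\ref{thm:cos} reproduces $CT$ with error $C2^{-b}$ whenever $1\le b\le n^d$ and $n^db\le\lambda^{-C}N^2(2^L+b)$. Let $C_2$ be large.

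For $\F_r$, take the largest power of two $n$ with $n^d\le\lambda^{-C_2}N^22^L$, and $b=r\log_2n=O(\lambda)$. For $\G_\rho$, take the largest power of two $n\le\lambda^{-C_2}\Psi$, and $b=n$. In the second case either $n^{d+1}\le\lambda^{-C}N^22^L$ or $n^d\le\lambda^{-C}N^2$. In both cases the conditions hold once $n$ exceeds a constant, and the upper bounds follow. If there is no such $n$, the zero network already satisfies them.

\emph{Lower bounds.} If $\E(\F;N,L)<\eps$, then $H(\F,2\eps)\le H(\NN(N,L),\eps)$. For large $C$, this contradicts \eqref{eq:KT} and \eqref{eq:ent} when $\F=\F_r$ and $\eps=\lambda^{-C}(N^22^L)^{-r/d}$, since then $\log\frac1\eps=O(C\lambda)$. For $\F=\G_\rho$ and $\eps=2^{-b}$ with $b$ large, it gives $b^{d+1}\le C\lambda^2N^2(2^L+b)$. Hence $b\le C\lambda^2\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:poly}}

Constants depend on $d$ and $k$. We may assume that $k\ge1$ and that $n$ is a sufficiently large power of two.

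\emph{Part (i).} Put $K=2^{n^2}$ and $Q=n^d(2K)^{dn}K^{k+1}$. For $|\alpha|\le k$, write $\partial^\alpha g/\alpha!=\sum_\nu g_{\alpha,\nu}x^\nu$. Let $a_{\alpha,\nu}$ be an integer nearest to $Qg_{\alpha,\nu}K^{-|\nu|}$. We have
\[
V(X):=\prod_{i=1}^d\ \prod_{0\le s<\log_2n}\Big(1+\big(X_iZ^{n^{i-1}}\big)^{2^s}\Big)
=\sum_{\nu\in\{0,\dots,n-1\}^d}X^\nu Z^{\nu_1+n\nu_2+\dots+n^{d-1}\nu_d}.
\]
Lemma~\ref{lem:pack}, with $\log Z=O(n^3)$, gives $c_\alpha\in[-1,1]$ such that $G_\alpha(X)=\frac Z{2\pi Q}\sin(2\pi c_\alpha V(X))$ is within $2K^{-k-1}$ of $\partial^\alpha g(X/K)/\alpha!$ at the integer points of $[-2K,2K]^d$. Set
\[
G(X,x)=\sum_{|\alpha|\le k}G_\alpha(X)(x-X/K)^\alpha .
\]
For $X\in\Z^d$ with $|X-Kx|_\infty\le2$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
|\partial_x^\beta(G(X,x)-g(x))|\le2^{Cn}K^{|\beta|-k-1},\qquad|\beta|\le k.
\end{equation}

Define $w_j$ and $\widetilde X_j$ as before Lemma~\ref{lem:glue}, with $m=d$, $u=x$ and $q=k$, but append one more iteration of $\psi_k$ to $\rd$. This preserves the conclusions of Lemma~\ref{lem:round}. Let $\phi(x)=\sum_jw_jG(\widetilde X_j,x)$.

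The map $\rd$ is a composition of $O(\log B)$ fixed maps with bounded derivatives. By the chain rule, its derivatives of orders $1,\dots,k$ are at most $B^C$. In particular $|\partial^\beta w_j|\le B^CK^{|\beta|}$. The derivatives of $\psi_k$ of these orders vanish at the integers. Thanks to the last iteration, the derivatives of $\rd$ are therefore at most $B^C\delta$ wherever $\Delta\ge\eta$.

Fix $x$. Call a function negligible if its derivatives of orders $0,\dots,k$ at $x$ are at most $2^{n^C}B^C\delta$, with $C$ independent of $B$. The case analysis in Lemma~\ref{lem:glue} now shows that $1-\sum_jw_j$ is negligible. It also shows that, for each $j$, either $w_j$ is negligible, or $\widetilde X_j-X$ is negligible for a constant $X\in\Z^d$ with $|X-Kx|_\infty\le2$. The derivatives of $G$ up to order $k+1$ are at most $2^{n^C}$ on $[-2K,2K]^d\times[-1,1]^d$. Apply the Leibniz rule and \eqref{eq:taylor} to
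\[
\phi-g=\sum_jw_j\big(G(\widetilde X_j,x)-g\big)-\Big(1-\sum_jw_j\Big)g .
\]
This gives $\|\phi-g\|_{C^k}\le2^{Cn}B^C/K+2^{n^C}B^C2^{-B}$. With $B=n^{C+1}$ and $n$ large, the right side is at most $2^{-n}$.

The constants and the rounding take constant width and depth $O(\log n)$. So does $V$, since each coordinate needs only one register for repeated squaring and one for the running product. The rest of $\phi$ has constant size.

\emph{Part (ii).} Let $M=2(n^d2^n)^2$. On the stated set, $h^2/M\in[2^{-Cn},\frac12]$ and $|gh/M|\le\frac12$. Apply Part (i) to these two polynomials, with a large multiple of $n$ in place of $n$. We obtain signals $t_0\in[2^{-Cn-1},1]$ and $v_0$ with $|v_0/t_0-g/h|\le2^{-n-1}$. We will repeatedly multiply $t$ and $v$ by a common factor until $t$ is close to $1$.

Choose $j_0=O(\log n)$ with $\theta_0:=2^{-2^{j_0}}/36\le2^{-Cn-1}$, and put $\theta_{j+1}=\sqrt{\theta_j}/6$. Then $36\theta_{j+1}=\sqrt{36\theta_j}$, so $\theta_{j_0}=1/72$. At step $j<j_0$, use the factor
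\[
\mu=\tfrac12\big(1+\theta_j^{-1/2}e^{-s^2}\big),\qquad s=t/\sqrt{\theta_j}.
\]
Suppose that $t\in[\theta_j,1]$. Then $\mu t=\frac12(t+se^{-s^2})\le1$. If $s\ge1$, then $\mu t\ge\sqrt{\theta_j}/2$. If $s\le1$, then $\mu t\ge s/(2e)\ge\sqrt{\theta_j}/6$. Thus $\mu t\in[\theta_{j+1},1]$, and after $j_0$ steps $t\in[\frac1{72},1]$.

Continue with Goldschmidt's factor $\mu=2-t$, for which $1-\mu t=(1-t)^2$. Throughout, $v=tv_0/t_0$ and $|v_0/t_0|\le2^{Cn}$. So after $O(\log n)$ more steps, $|v-v_0/t_0|\le2^{-n-1}$. All constants used are at most $2^{Cn}$, and each step has constant size by Section~\ref{sec:ops}. \qed

\subsection{Proof of Theorem~\ref{thm:W}}

For $f\in\G_\rho$, the tensor Chebyshev series on $[0,1]^d$, truncated at degree $n$, has error at most $Ce^{-cn}$ in $C^k$. For $f\in\F_r$, Jackson's theorem gives a polynomial of degree $n$ with uniform error at most $Cn^{-r}$. These polynomials are bounded by $C$ on $[0,1]^d$, so their monomial coefficients are at most $C^n$. By Theorem~\ref{thm:poly}(i), applied with a multiple of $n$, they are reproduced to within $2^{-n}$ with constant width and $O(\log n)$ parameters. Take $n=\lfloor e^{cW}\rfloor$.

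Conversely, a network with $W$ parameters has $N,L\le W$. For any finite order and $R\le\exp(e^W)$, Lemma~\ref{lem:ent} bounds the entropy of these networks by $e^{CW}\log(2/\eps)$. Comparison with \eqref{eq:KT} gives both lower bounds. \qed

\subsection{Proof of Corollary~\ref{cor:relu}}

We replace ReLU by a rational function, as in \cite{Tel}, while keeping track of denominators. For $\nu\ge5$, let $P(t)=\prod_{j=0}^{\nu-1}(t+e^{-j/\sqrt\nu})$. Newman \cite{Newman} proved that
\[
\Big||t|-t\,\frac{P(t)-P(-t)}{P(t)+P(-t)}\Big|\le3e^{-\sqrt\nu}\qquad(|t|\le1).
\]
The denominator is even with nonnegative coefficients, so it is at least $2P(0)\ge e^{-\nu^2}$ on $\R$.

Put $b=\ell\log_2(2NR)+\log_2(2/\eps)$. All arguments of ReLU in the given network have modulus at most $2^b$. By rescaling, with $\nu=O(b^2)$, we approximate $(t+|t|)/2$ to within $2^{-3b}$ on $[-2^{b+1},2^{b+1}]$. Substitute this approximation at every neuron. By induction over the layers, all accumulated errors are at most $(2NR)^{\ell+1}2^{-3b}\le\eps/2$, so the arguments stay in this interval.

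Say that $g/h$ has complexity at most $n$ if $g$ and $h$ have total degree at most $n$ and coefficients of $\ell^1$ norm at most $2^n$, and $|h|\ge2^{-n}$ on the cube. Clearing denominators shows that an affine combination of $N$ such functions, with coefficients in $[-R,R]$, has complexity at most $Nn+b$. Substitution into the rational activation changes $n$ into at most $(\nu+1)n+O(\nu^2)$. So the whole network has complexity at most $(2Nb)^{C\ell}$. Theorem~\ref{thm:poly}(ii) now gives the first claim.

Newman's function is even, so at $t=|x|/\sqrt d$ it is rational in $x$, with complexity $O_d(\nu^2)$. Taking $\nu=O_d(\log^2\frac1\eps)$ gives the claim for $|x|$.

Finally, suppose that $f=f_j$ on $[a_j,a_{j+1}]$. Then $f(x)=f(0)+\sum_j(f_j(\pi_j(x))-f_j(a_j))$, where $\pi_j$ is the projection onto $[a_j,a_{j+1}]$. Each $\pi_j$ is a fixed ReLU network. Compose its approximation with the approximation of $f_j$ on a slightly larger interval given by Theorem~\ref{thm:W}. \qed

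\subsection{Proof of Theorem~\ref{thm:band}}

\emph{Step 1: sampling.} This step is a uniform version of Maurey's argument \cite{Barron}. Assume $F\ne0$, and let $P$ be the polynomial approximating $\mathcal K$. Draw $w$ with density $|F|/\|F\|_1$. Put
\[
v=\frac w{dM},\qquad g_w(t)=\|F\|_1\operatorname{Re}\Big(\frac{F(w)}{|F(w)|}P(dMt)\Big).
\]
Then $\|v\|_1\le1$, $|g_w|\le2$ on $[-1,1]$, and $|f(x)-\mathbb E\,g_w(v\cdot x)|\le\eps$. By Markov's inequality for polynomials, $x\mapsto g_w(v\cdot x)$ is $2n^2$-Lipschitz on $[-1,1]^d$ for the maximum norm. Apply Hoeffding's inequality with deviation $\eps$ on a net of radius $\eps/n^2$. We obtain $J=O(d\eps^{-2}\log(n/\eps))$ samples such that
\[
h(x)=\frac1J\sum_{j=1}^Jg_j(v_j\cdot x)\qquad\text{satisfies}\qquad\|f-h\|_\infty\le6\eps .
\]

\emph{Step 2: integers.} The monomial coefficients of $g_j$, and its Lipschitz constant on $[-2,2]$, are at most $C^n$. Put $K=C_1^nd/\eps$ with $C_1$ large, and let $v_j'\in\Z^d$ be nearest to $Kv_j$. For $x\in[-1,1]^d$ and $X\in\Z^d$ with $|X-Kx|_\infty\le2$, put $y_j=v_j'\cdot X$. Then $|y_j/K^2-v_j\cdot x|\le3d/K$, so $|y_j|\le2K^2$, and
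\[
S(X):=\frac1J\sum_jg_j(y_j/K^2)=\sum_{j=1}^J\sum_{k=0}^n\alpha_{jk}y_j^k
\]
is within $\eps$ of $h(x)$. Here the $\alpha_{jk}$ do not depend on $X$. In particular $|S(X)|\le3$.

\emph{Step 3: all terms at once.} Let $Z=C_2J(n+1)(2K^2)^n/\eps$ with $C_2$ large. By Chebyshev's estimates there are distinct primes $q_1,\dots,q_J$ in $[Z^2,2Z^2]$. The Chinese remainder theorem gives integers $0\le E_i<\prod_jq_j$ with $E_i\equiv v'_{j,i}\pmod{q_j}$ for all $j$. Hence $Y=\sum_iE_iX_i$ satisfies $Y\equiv y_j\pmod{q_j}$ for all $j$.

Let $a_{jk}$ be an integer nearest to $\alpha_{jk}q_j/Z$, and let $c_k$ be the fractional part of $\sum_ja_{jk}/q_j$. Then
\[
\sum_kc_kY^k\equiv t:=\sum_{j,k}\frac{a_{jk}y_j^k}{q_j}\pmod1,\qquad
|Zt-S(X)|\le\frac{J(n+1)(2K^2)^n}Z\le\frac\eps4 .
\]
Since $|t|\le4/Z$, estimate \eqref{eq:sin} shows that $G(X)=\frac Z{2\pi}\sin(2\pi\sum_kc_kY^k)$ is within $3\eps/2$ of $h(x)$. Apply Lemma~\ref{lem:glue} to $h$ and $G$, with $m=d$ and $\log\Lambda=O(nJ\log Z)$. Taking $B=CnJ\log Z$ makes the total error at most $8\eps$.

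\emph{Step 4: width and depth.} Put $\mu=\log(dn\log\frac1\eps)$. Then $\log_2B\le2\log_2\frac1\eps+O(\mu)$, and $K$ is ready after $O(\mu)$ layers. Rounding with $q=2$ takes at most $\log_2B+O(\mu)$ layers, because $2/\log_25<1$. The constants $E_i$ and $Z$ are at most $2^B$ and are produced in parallel. The remaining operations take depth $O(\mu)$. There are $O(d^2)$ rounding units of constant width and $d+1$ copies of $G$, each of width $O(d+n)$.

\emph{Step 5: sharpness.} Let $\mathcal K(t)=e^{it}$ and $M=4$. Mollifying symmetric point masses shows that the closure of the class \eqref{eq:band} contains $\sum_{S\in\{0,1\}^d}a_S\cos(\pi S\cdot x)$ whenever $\|a\|_1\le1$. On $\{0,1\}^d$ this is a Walsh expansion. By Parseval's identity and the Cauchy--Schwarz inequality, every function $\{0,1\}^d\to\{\pm2^{-d/2}\}$ arises in this way. As $2^{-d/2}=32\eps$, any set of networks achieving error $8\eps$ has $\eps$-entropy at least $2^d$. By \eqref{eq:ent}, width polynomial in $d$ forces $L\ge d-O(\log d)$. This is the stated bound. \qed

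\subsection{Proof of Theorem~\ref{thm:opt}}

The lower bounds above use the dictionary only through Lemma~\ref{lem:ent}, which proves (i). For order $1$ and fixed $R$, that lemma bounds the entropy of networks with $W$ parameters by $W^C\log(2/\eps)$. Comparison with \eqref{eq:KT} gives the first case of (ii).

In the second case, a network is evaluated with $O(W)$ arithmetic operations and exponentials. By the theorem of Karpinski and Macintyre \cite{KM}, the signs of such networks have VC dimension at most $W^C$. This also holds for the union over the at most $2^{O(W)}$ architectures. So there is $2\le n\le W^C$ such that some sign pattern on $n$ equally spaced points of the first coordinate axis is not realized by any network. Disjoint bumps in the first variable realize every pattern in $\F_r$ with values $\pm cn^{-r}$. Lagrange interpolation realizes every pattern in $\G_\rho$ with values $\pm C^{-n}$, because the Lagrange basis polynomials are at most $C^n$ on bounded sets. These values bound the errors from below.

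Finally, the upper bounds in Theorem~\ref{thm:W} use only $x$, $x^2$ and $\sin x$, and $x=((x+1)^2-(x-1)^2)/4$. A subset without $x^2$ has order $1$, and a subset without $\sin x$ falls under the second case of (ii). \qed

\end{document}
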